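# Morse index bounds in the maximum principle for nonsmooth flows

Claude

*Autonomous unpublished manuscript*

***Abstract*— We strengthen Sussmann's maximum principle for flows that are differentiable only in the sense of generalized differential quotients. Given any compatible family of quadratic variations, a single adjoint vector satisfies all the original conditions together with a bound on the Morse index of each second variation. The bound is the largest even integer not exceeding the topological dimension of the set of normalized forms that the first-order multipliers produce for that variation. It cannot be lowered for any value of the dimension. Compatibility is preserved when intervals are concatenated, so the smooth parts of a trajectory may be separated by singularities. As an application, we localize the Goh condition for control sets that are balls, a problem left open by Sussmann. On intervals where the system is control-affine with vector fields of class $C^{1,1}$, one global adjoint vector satisfies this condition, in the directions tangent to the ball, at almost every time when all the switching functions vanish. Examples show that, for systems with drift, tangency cannot be dropped and $C^{1,1}$ cannot be replaced by $C^{1,\kappa}$ with $\kappa<1$.**

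## I. Preliminary definitions

Sussmann's theorem [1, Theorem 6.1] produces one adjoint vector along a trajectory whose flow maps may be set-valued and non-Lipschitz. Its high-order information consists of linear inequalities, coming from convex sets of variations. Our main result, Theorem 5.1, contains that theorem and adds sharp bounds on Morse indices. The central step is Theorem 4.1, which replaces the existence of a multiplier by the nonvanishing of a cohomology class over the set of all multipliers.

**Earlier work.** Later developments of Sussmann's method treat state constraints [2], quasi differential quotients [3], set-valued Lie brackets [4], controls on the boundary of the control set [5], and prox-regular targets [6]. Their high-order conditions also come from convex sets of variations.

Index bounds are classical when the whole endpoint map is twice differentiable: some multiplier has index less than the corank. See [7, Theorem 20.3], [8], and the recent application to piecewise regular extremals in [9]. For smooth systems, Goh conditions on the boundary of a ball appear in [10] for strictly abnormal sub-Riemannian minimizers, and in [11] for problems that are calm or have no endpoint constraint. We know of no earlier index theorem for flows of the kind considered in [1].

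Our proofs borrow three ideas. Lemma 1.1 is a form of Dold's fixed point transfer [12]. Section II uses Agrachev's method of studying quadratic inequalities by a spectral sequence over the multipliers [13]. The passage from finite index to the Goh condition follows [7, Chapter 20].

**Notation.** Finite-dimensional spaces carry Euclidean norms, and $\Lambda^\delta$ is the closed $\delta$-neighborhood of $\Lambda$. If $P$ is compact and convex and $0\in P$, the nearest-point projection $\Pi_P$ satisfies
$$\zeta\cdot\Pi_P\zeta\ge|\Pi_P\zeta|^2,\qquad \Pi_P\zeta=0\iff \zeta\cdot z\le0\ \text{ for all } z\in P. \tag{1}$$

The ***index*** $\operatorname{ind}A$ of a quadratic form $A$ is the supremum of the dimensions of the subspaces on which $A$ is *positive* definite. We write $\dim$ for covering dimension and $\dim_H$ for Hausdorff dimension, and give both the value $0$ on the empty set. Recall that $\dim\le\dim_H$ for subsets of Euclidean spaces.

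**CCA maps and GDQs.** A set-valued map is ***Cellina continuously approximable*** (CCA) if its restriction to each compact set has a compact graph, every neighborhood of which contains the graph of a continuous map on that set. Continuous maps are CCA, and so are Cartesian products and composites of CCA maps [1, Theorem 2.2].

A nonempty compact set $\Lambda$ of linear maps is a ***generalized differential quotient*** (GDQ) of $F$ at $(0,0)$ if, for every $\delta>0$, there is a CCA map $G$ from a neighborhood of $0$ to $\Lambda^\delta$ with $G(x)x\subseteq F(x)$.

**Cohomology.** We use sheaf (equivalently, Alexander–Spanier) cohomology with rational coefficients, on locally compact metrizable spaces. The subscript $c$ indicates compact supports. Besides products, we need the following standard facts [14].

- **(H1)** If $K'$ is closed in $K$, then $H_c^*(K\setminus K')\to H_c^*(K)\to H_c^*(K')$ is exact.
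- **(H2)** If closed sets $K_i$ decrease to $K'$, a class in $H^*_c(K_1)$ that vanishes on $K'$ vanishes on some $K_i$.
- **(H3)** A continuous map $K\to Y$, with $Y$ compact, has a natural spectral sequence $H^s(Y;\mathcal H^q)\Rightarrow H_c^{s+q}(K)$. The stalks of $\mathcal H^q$ are the groups $H_c^q$ of the fibers.
- **(H4)** If $Y$ is compact and $s>\dim Y$, then $H^s(Y;\mathcal H)=0$ for every sheaf $\mathcal H$.

*Lemma 1.1:* Let $\Theta\subseteq\mathbb R^k$ be nonempty, compact and convex, let $D$ be the closed unit ball of $\mathbb R^N$, and let $\Psi$ be a CCA map from $\Theta\times D$ to $\Theta$. Put
$$\mathcal C=\{(\theta,w):\ |w|<1,\ \theta\in\Psi(\theta,w)\}.$$
Then the proper projection $\mathcal C\to\operatorname{int}D$ is injective on $H_c^N$.

*Proof:* Take a closed ball $\Theta'$ centered at $0$ with $\Theta$ in its interior, and extend $\Psi$ by projecting $\Theta'$ onto $\Theta$. Let $X=\Theta'\times D$, $X_1=\Theta'\times\partial D$ and $X_2=\partial\Theta'\times D$. The generators $e_1\in H^N(X,X_1)$ and $e_2\in H^k(X,X_2)$ have nonzero cup product.

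Suppose that $e_1$ restricts to zero in $H^N_c(\mathcal C)$. By (H1) and (H2), it comes from $H^N(X,U\cup X_1)$, where $U$ is a compact neighborhood, disjoint from $X_2$, of the set of all fixed points of $\Psi$ in $X$.

A sufficiently close continuous approximation $\psi$ of $\Psi$ has no fixed point in $X'=X\setminus\operatorname{int}U$. Thus $\theta-\psi(\theta,w)$ maps $(X,X')$ to $(\mathbb R^k,\mathbb R^k\setminus\{0\})$. The homotopy $\theta-t\psi$ has no zeros on $X_2$, so $e_2$ comes from $H^k(X,X')$. Since $U\cup X'=X$, the product of $e_1$ and $e_2$ vanishes, a contradiction. ■

## II. Families of quadratic forms

Let $W$ be a Euclidean space of dimension $N$. We identify a quadratic form $A$ on $W$ with a symmetric operator and write $A^+$ for its positive part. The map $A\mapsto A^+$ is Lipschitz, being the projection onto the positive semidefinite cone. For a compact set $Y$ of forms, put
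$$K(Y)=\{(A,w)\in Y\times W:A(w)\le0\},\qquad K_0(Y)=\{(A,w)\in Y\times W:A^+w=0\}.$$

Write $w=w^++w^-$, with $w^-\in\ker A^+$ and $w^+\perp\ker A^+$. On $\{A\le0\}$ we have $|w^+|\le c_A|w^-|$. Hence $tw^++w^-$ is a proper deformation retraction of this set onto $\ker A^+$. By (H3), restriction identifies $H_c^*(K(Y))$ with $H_c^*(K_0(Y))$.

*Definition 2.1:* Let $e(Y)\in H_c^N(K(Y))=H_c^N(K_0(Y))$ be the pullback of a generator of $H_c^N(W)$ by the proper map $(A,w)\mapsto w$. We call $Y$ ***negligible*** if $e(Y)=0$. ■

The empty set is negligible. By (H2), a negligible set has a negligible compact neighborhood in the space of all forms.

*Lemma 2.2:* Let $d\ge0$ be an integer. Suppose that every member of the compact set $Y$ has index greater than $2\lfloor d/2\rfloor$, and that $\{A/|A|:A\in Y\}$ has covering dimension at most $d$. Then $Y$ is negligible.

*Proof:* The class $e(Y)$ is pulled back from that of the normalized set, so we may assume $\dim Y\le d$. Apply (H3) to $K_0(Y)\to Y$. The fiber over $A$ is a linear space of dimension $N-\operatorname{ind}A$. Therefore $\mathcal H^{N-s}=0$ for $s\le2\lfloor d/2\rfloor$. By (H4), the only term of total degree $N$ that can be nonzero is $H^d(Y;\mathcal H^{N-d})$, and only if $d$ is odd. This settles the even case.

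Let $d$ be odd. The involution $\iota(A,w)=(A,-w)$ acts on every stalk of $\mathcal H^{N-d}$ as multiplication by $(-1)^{N-d}$. It therefore acts on $H_c^N(K_0(Y))$ as multiplication by $-(-1)^N$. On the other hand, $\iota^*e(Y)=(-1)^Ne(Y)$, because $e(Y)$ comes from $W$. The coefficients are rational, so $e(Y)=0$. ■

*Lemma 2.3:* Let $Y$ be a compact set of forms $A_1\oplus\dots\oplus A_m$ on an orthogonal sum $W_1\oplus\dots\oplus W_m$. Let $Y_i$ be a negligible set of forms on $W_i$. If every member of $Y$ has $A_i\in Y_i$ for at least one $i$, then $Y$ is negligible.

*Proof:* Choose compact sets $\hat Y_i\supseteq Y_i$ containing all the $i$th components of members of $Y$. By (H1), $e(\hat Y_i)$ comes from the open set $O_i=K_0(\hat Y_i)\setminus K_0(Y_i)$. The cross product of these classes thus comes from $\prod O_i$. Up to a scalar, $e(Y)$ is its restriction to the closed subset $K_0(Y)$ of $\prod K_0(\hat Y_i)$. That subset does not meet $\prod O_i$. ■

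## III. Flows and variations

**Flows.** We use the setting of [1]. There is a time set $\mathbf T\subseteq\mathbb R$, with a $C^1$ manifold $X_t$ for each $t\in\mathbf T$. A ***flow*** is a family of set-valued maps $f_{t,s}$ from $X_s$ to $X_t$, for $s\le t$, with $f_{t,t}=\mathrm{id}$ and $f_{t,s}\circ f_{s,r}=f_{t,r}$. A ***trajectory*** $\xi$ satisfies $\xi(t)\in f_{t,s}(\xi(s))$. Using charts, we identify a neighborhood of $\xi(t)$ with a neighborhood of $0$ in $E_t=T_{\xi(t)}X_t$.

A ***GDQ of the flow along*** $\xi$ is a family of GDQs $g_{t,s}$ of the maps $f_{t,s}$, with $g_{t,t}=\{\mathrm{id}\}$ and $g_{t,s}\circ g_{s,r}=g_{t,r}$. A ***compatible selection*** is a family $\ell_{t,s}\in g_{t,s}$ with $\ell_{t,s}\ell_{s,r}=\ell_{t,r}$. We need the following extension property.

**(E)** If $s_0<\dots<s_k$ are in $\mathbf T$, any choice of members of the sets $g_{s_i,s_{i-1}}$ extends to a compatible selection.

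Indeed, the composition law for $g$ allows further times to be inserted one at a time. Tikhonov's theorem then applies, as in the proof of [1, Proposition 4.1].

**Infinitesimal variations.** Fix $a\le b$ in $\mathbf T$. An ***infinitesimal variation*** $V$ consists of:

- times $\alpha_V\le\beta_V$ in $\mathbf T\cap[a,b]$;
- a convex set $Q_V\ni0$ with nonempty interior in a finite-dimensional space;
- a compact set $\gamma_V$ of linear maps $\lambda(q,x)\in E_{\beta_V}$, where $x\in E_{\alpha_V}$, whose state parts $\lambda(0,\cdot)$ make up $g_{\beta_V,\alpha_V}$.

Given a family $\mathcal V$ of these, let $\Sigma$ be the set of all $\sigma=(\ell,\{\lambda_V\})$, where $\ell$ is a compatible selection, $\lambda_V\in\gamma_V$ and $\lambda_V(0,\cdot)=\ell_{\beta_V,\alpha_V}$. It is nonempty, and compact in the product topology.

**Quadratic variations.** A ***quadratic variation*** consists of a time $t\in\mathbf T\cap[a,b]$, a linear space $W$ of any dimension, a homogeneous quadratic map $B:W\to E_t$, and a nonnegative quadratic form $\rho$ on $W$. It represents a displacement $B(w)$ at time $t$, known up to an error $\rho(w)+o(|w|^2)$. For $C^2$ data one takes $\rho=0$. Allowing $\rho\ne0$ will accommodate $C^{1,1}$ data.

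Let $\mathcal B=\{(t_j,W_j,B_j,\rho_j)\}_{j\in\mathcal J}$ be any family of quadratic variations. A ***finite part*** of $\mathcal B$ is an orthogonal sum $W=\bigoplus_{j\in J_0}W_j^0$, where $J_0\subseteq\mathcal J$ is finite and each $W_j^0\subseteq W_j$ is finite-dimensional. Given also a finite $\mathcal V_0\subseteq\mathcal V$, put $Q=\prod_{V\in\mathcal V_0}Q_V$ and
$$L_\sigma(x,q,y)=\ell_{b,a}x+\sum_{V\in\mathcal V_0}\ell_{b,\beta_V}\lambda_V(q_V,0)+\sum_{j\in J_0}\ell_{b,t_j}y_j,\qquad y_j\in E_{t_j}.$$
Let $\Lambda=\{L_\sigma:\sigma\in\Sigma\}$.

*Definition 3.1:* Let $R$ be a set-valued map from $X_a$ to $X_b$. The pair $(\mathcal V,\mathcal B)$ is ***compatible with*** $R$ if the following holds for every such $\mathcal V_0$ and $W$ and every $\delta>0$. There is a CCA map $\Gamma$, from a neighborhood of $0$ in $E_a\times Q\times W$ to $\Lambda^\delta\times\prod_{j\in J_0} E_{t_j}$, such that every $(L,y)\in\Gamma(x,q,w)$ satisfies
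$$L(x,q,y)\in R(x),\qquad |y_j-B_j(w_j)|\le\rho_j(w_j)+\delta|w|^2. \tag{2}$$
■

Changes of chart have the form $x\mapsto T(x)x$ with $T$ continuous, so this notion does not depend on the charts. Suppose $\mathcal B=\emptyset$. Then (E) shows that $\Lambda$ is the set of maps of the combined variation of [1, Section V], expanded to $[a,b]$. Hence every family $\mathcal V$ that is compatible in Sussmann's sense is compatible in ours.

*Proposition 3.2:* Suppose that $(\mathcal V',\mathcal B')$ is compatible with $R'$ on $[a,s]$, and that $(\mathcal V'',\mathcal B'')$ is compatible with $R''$ on $[s,b]$. Then their disjoint union is compatible with every $R\supseteq R''\circ R'$.

*Proof:* Take $(L',y')\in\Gamma'(x,q',w')$. The point $x'=L'(x,q',y')$ tends to $0$ uniformly with $(x,q',w')$. We may therefore take $(L'',y'')\in\Gamma''(x',q'',w'')$. Assign to $(x,q,w)$ all the resulting pairs
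$$\big(L''(L'(\cdot),\cdot,\cdot),\ (y',y'')\big).$$
This map is CCA and satisfies (2). By (E), the composite of a member of $\Lambda''$ with a member of $\Lambda'$ belongs to $\Lambda$. So our linear maps lie within $O(\delta)$ of $\Lambda$, and $\delta$ is arbitrary. ■

## IV. A separation theorem

In this section and the next we assume the following. When $\mathcal B=\emptyset$, these assumptions follow from those of [1, Theorem 6.1].

- **(A1)** $g$ is a GDQ of a flow along a trajectory $\xi$, and $(\mathcal V,\mathcal B)$ is compatible with $R$.
- **(A2)** $S\subseteq X_a\times X_b$ has, at $(\xi(a),\xi(b))$, a limiting approximating cone $C$ that is not a linear subspace.
- **(A3)** $\operatorname{Gr}(R)\cap S=\{(\xi(a),\xi(b))\}$.

In (A2), $C$ is the closure of an increasing union of convex cones $C_k$. Each $C_k$ admits a continuous map $\phi$ into $S$, defined near $0$ in $C_k$, with $\phi(c)=c+o(|c|)$.

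**Multipliers.** Consider a pair $\mu=(\sigma,p)$, where $\sigma\in\Sigma$ and $p$ is a unit covector on $E_b$. Its ***adjoint vector*** is $p(t)=p\,\ell_{b,t}$. We call $\mu$ a ***multiplier*** if
$$p(a)c_a-p(b)c_b\le0\quad\text{for all }(c_a,c_b)\in C, \tag{3}$$
$$p(\beta_V)\lambda_V(q,0)\le0\quad\text{for all }V\in\mathcal V,\ q\in Q_V. \tag{4}$$
The set $M$ of multipliers is compact. The conclusion of [1, Theorem 6.1] is that $M\ne\emptyset$.

The ***second variations*** of $\mu$ are the forms
$$A_j(\mu)=p(t_j)B_j-|p(t_j)|\,\rho_j,\qquad A_J(\mu)=\bigoplus_{j\in J}A_j(\mu),$$
where $j\in\mathcal J$ and $J\subseteq\mathcal J$ is finite.

*Theorem 4.1:* Assume (A1)–(A3). For every finite part $W=\bigoplus_{j\in J_0}W^0_j$ of $\mathcal B$, the set
$$Y=\{A_{J_0}(\mu)|_W:\mu\in M\}$$
is not negligible. In particular, $M\ne\emptyset$.

*Proof:* Suppose that $Y$ is negligible, and let $Y'$ be a negligible compact neighborhood of it.

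*Step 1: finitely many inequalities.* The pairs $(\sigma,p)$ with $|p|=1$ whose form on $W$ is not in $\operatorname{int}Y'$ make up a compact set. Each of them strictly violates an instance of (4), or an instance of (3) with $c\in\bigcup C_k$. By compactness, finitely many instances suffice. They involve a finite family $\mathcal V_0$ and a single cone $C_k$.

Since $C$ is not a subspace, we can enlarge $k$ so that $C_k$ contains a vector $c_0$ with $-c_0\notin C$. Write $z=(c,q)$ and $z_0=(c_0,0)$, and put
$$\tilde L_\sigma(z,y)=L_\sigma(c_a,q,y)-c_b,\qquad \tilde\Lambda=\{\tilde L_\sigma:\sigma\in\Sigma\}.$$
Let $P\subseteq C_k\times Q$ be the convex hull of $0$ and the points that give the chosen instances. For $|p|=1$ we then have
$$p\tilde L_\sigma(\cdot,0)\le0\text{ on }P\quad\Longrightarrow\quad A_{J_0}(\sigma,p)|_W\in\operatorname{int}Y'. \tag{5}$$

*Step 2: incorporating the target.* Write $\phi(c)=T(c)c$, where $T=(T_a,T_b)$ is continuous and $T(0)=\mathrm{id}$. For instance, take $T(c)=\mathrm{id}+(\phi(c)-c)c^\top/|c|^2$. For $(L,y)\in\Gamma(\phi_a(c),q,w)$, replace $L$ by the linear map
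$$(c',q',y')\mapsto L(T_a(c)c',q',y')-T_b(c)c'.$$
For each $\delta\in(0,1]$, this gives a CCA map $\tilde\Gamma$, defined near $0$ in $C_k\times Q\times W$. Its values $(L,y)$ satisfy $L\in\tilde\Lambda^\delta$ and the estimate in (2). Moreover,
$$L(z,y)\ne0\quad\text{if }(L,y)\in\tilde\Gamma(z,w),\ z=(c,q),\ c\ne0. \tag{6}$$
Otherwise $\phi(c)$, which is nonzero for small $c\neq0$, would lie in $\operatorname{Gr}(R)\cap S$.

*Step 3: a fixed point problem.* Let $\mathbb B$ be the closed unit ball of covectors on $E_b$. Let $\Theta$ be the product of $\mathbb B$ with a closed ball of linear maps containing $\tilde\Lambda^1$. For $\theta=(p,L)\in\Theta$, write
$$pL(z,y)=\zeta\cdot z+\sum_j p_jy_j,$$
and define
$$z(\theta)=\Pi_P\zeta,\qquad A_\theta(w)=\sum_j\big(p_jB_j(w_j)-|p_j|\rho_j(w_j)\big).$$

Let $D$ be the closed unit ball of $W$, and put $\hat z=\varepsilon z(\theta)+\varepsilon^3z_0$. Choose $\varepsilon\in(0,\delta]$ so small that $(\hat z,\varepsilon w)$ is in the domain of $\tilde\Gamma$ for all $\theta\in\Theta$ and $w\in D$. Define the CCA map
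$$\Psi(\theta,w)=\Big\{\big(\Pi_{\mathbb B}(p-L'(\hat z,y)^\top),\,L'\big):\ (L',y)\in\tilde\Gamma(\hat z,\varepsilon w)\Big\},$$
and let $\mathcal C$ be as in Lemma 1.1.

Take $(\theta,w)\in\mathcal C$, so that $L'=L$ for a suitable $(L',y)$. The $c$-component of $\hat z$ is nonzero, because $-c_0\notin C$. Thus $\Delta=L(\hat z,y)\ne0$ by (6). The equation $p=\Pi_{\mathbb B}(p-\Delta^\top)$ now forces $|p|=1$ and $p\Delta<0$. By (1) and (2),
$$0>p\Delta\ge\varepsilon|z(\theta)|^2+\varepsilon^2A_\theta(w)-k_1\delta\varepsilon^2.$$
Consequently
$$|z(\theta)|^2\le k_2\delta,\qquad A_\theta(w)\le k_1\delta, \tag{7}$$
where $k_1$ and $k_2$ do not depend on $\delta$, $\varepsilon$, $\theta$ or $w$.

*Step 4: the contradiction.* As $\delta\to0$, every cluster point of these $\theta$ has the form $(p,\tilde L_\sigma)$, with $|p|=1$ and $z(p,\tilde L_\sigma)=0$. By (1), (5) and compactness, we can fix $\delta$ so small that
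$$A'_\theta:=A_\theta-4k_1\delta|\cdot|^2\in Y'\quad\text{for all }(\theta,w)\in\mathcal C.$$
By (7), $A_\theta'(w)\le0$ whenever $(\theta,w)\in\mathcal C$ and $|w|\ge1/2$.

Put $\chi(w)=\max(0,2|w|-1)/(1-|w|)$. Then $w\mapsto\chi(w)w$ is a proper map of degree one from $\operatorname{int}D$ to $W$, and
$$(\theta,w)\mapsto(A'_\theta,\chi(w)w)$$
is a proper map from $\mathcal C$ to $K(Y')$. The pullback of $e(Y')$ by this map is the pullback of a generator of $H_c^{\dim W}(\operatorname{int}D)$. It is nonzero by Lemma 1.1, whereas $e(Y')=0$. ■

## V. A nonsmooth maximum principle with index bounds

For a finite set $J\subseteq\mathcal J$, the forms $A_J(\mu)$ lie in a finite-dimensional space, even if the spaces $W_j$ are infinite-dimensional. Using any norm on that space, define
$$Z_J=\{A_J(\mu)/|A_J(\mu)|:\ \mu\in M,\ A_J(\mu)\ne0\}.$$

*Theorem 5.1:* Assume (A1)–(A3).

**(a)** For every partition of $\mathcal J$ into finite sets, there is a single multiplier $\mu$ such that
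$$\sum_{j\in J}\operatorname{ind}A_j(\mu)\le2\left\lfloor\tfrac12\dim Z_J\right\rfloor\quad\text{for every member }J\text{ of the partition}. \tag{8}$$

**(b)** There is a multiplier $\mu$ such that
$$\sum_{j\in J}\operatorname{ind}A_j(\mu)\le\dim_HZ_J\quad\text{for every finite }J\subseteq\mathcal J.$$

*Proof:* In both parts the left-hand side equals $\operatorname{ind}A_J(\mu)$.

(a) Suppose that every $\mu\in M$ violates (8) for some $J$. A violation is witnessed by positive definiteness on a finite-dimensional subspace, and so persists on a compact neighborhood of $\mu$ in $M$. We thus obtain distinct members $J_1,\dots,J_m$ of the partition, compact sets $M_1,\dots,M_m$ covering $M$, and a finite part $W$ with $J_0=\bigcup J_i$. For $\mu\in M_i$, the restriction of $A_{J_i}(\mu)$ to $\bigoplus_{j\in J_i}W_j^0$ has index greater than $2\lfloor\frac12\dim Z_{J_i}\rfloor$.

Enlarge each $W_j^0$ so that restriction to it is injective on the span of the forms $A_j(\mu)$. Restriction then changes none of the dimensions in question. By Lemma 2.2, the restricted forms $A_{J_i}(\mu)$, $\mu\in M_i$, make up a negligible set. By Lemma 2.3, the set $Y$ of Theorem 4.1 is negligible, a contradiction.

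(b) Suppose that (b) fails. As above, choose a finite part $W$ on which every multiplier violates the inequality for some $J\subseteq J_0$. Since $e(Y)\ne0$, the proper projection $K_0(Y)\to W$ is onto. Otherwise its image would omit an open ball, and the generator of $H_c^{\dim W}(W)$ comes from that ball.

Fix $J\subseteq J_0$. Let $W_J=\bigoplus_{j\in J}W^0_j$ have dimension $N_J$, and let $r$ be the least integer greater than $\dim_HZ_J$. Near a form on $W_J$ of index at least $r$, we can choose a fixed linear map $T:W_J\to\mathbb R^r$ such that $TA^+$ is onto. The subspaces $\ker TA^+\supseteq\ker A^+$ have codimension $r$ and depend on $A$ in a Lipschitz way.

Countably many such neighborhoods suffice. Hence the union of the subspaces $\ker A^+$, over the restricted forms $A\in Z_J$ of index at least $r$, has Hausdorff dimension at most
$$\dim_HZ_J+N_J-r<N_J.$$
There are finitely many $J\subseteq J_0$, so the image of $K_0(Y)$ in $W$ has measure zero. This is a contradiction. ■

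The case $\mathcal B=\emptyset$ gives [1, Theorem 6.1]. Minimization problems reduce to (A1)–(A3) by adjoining the cost to the state, as in [1, Section VI]. The cone obtained in that way is never a subspace.

Locally Lipschitz maps do not raise Hausdorff dimension. This gives the first two of the following consequences of (a).

1. Suppose that the covectors $p(t_j)$, $\mu\in M$, lie in a subspace of dimension $k_j\ge1$. Then one multiplier satisfies $\operatorname{ind}A_j\le2\lfloor(k_j-1)/2\rfloor$ for all $j$, however many variations there are.
2. Suppose that $g$ is single-valued, $\mathcal J$ is finite, and the covectors $p(b)$, $\mu\in M$, span a space of dimension $k$. Then some multiplier has total index at most $2\lfloor(k-1)/2\rfloor$. This includes the classical bound $k-1$.
3. If $\dim Z_{\{j\}}\le1$ for all $j$, then one multiplier has $A_j\le0$ for all $j$. This is a counterpart, for nonsmooth flows, of Yuan's lemma on two quadratic forms [15].

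## VI. Sharpness

For smooth systems, the total index is bounded in terms of the state dimension. This already fails for Lipschitz flows.

*Example 6.1:* In $\mathbb C\times\mathbb R\times\mathbb R$, alternate the following two steps $m$ times. The first adds $(w^2,|w|^2,0)$ to the state, where $w\in\mathbb C$ is a control with reference value $0$. The second is the map
$$(y,y',r)\mapsto(0,0,r+2|y|-y').$$
A GDQ of this map is obtained by replacing $|y|$ with $\operatorname{Re}(\bar\zeta y)$, $|\zeta|\le1$.

Starting from $0$ we end at $r=\sum|w_j|^2$, so (A3) holds for $S=\{0\}\times\{r\le0\}$. Every second variation has the form $|w|^2-2\operatorname{Re}(\bar\zeta w^2)$, which has positive trace. Thus every multiplier has total index at least $m$. ■

The next result shows that the right-hand side of (8) is optimal. When the dimension is $0$ or $1$ it is zero, and there is nothing to prove.

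*Theorem 6.2:* Let $d\ge2$ be even and let $d'\in\{d,d+1\}$. There is a system satisfying (A1)–(A3), with continuous single-valued flow maps and finitely many quadratic variations, such that $\rho_j=0$ and $\dim Z_{\{j\}}=d'$ for all $j$, and every multiplier has $\operatorname{ind}A_j=d$ for at least one $j$.

*Proof:* We use the nilpotence theorem of Devinatz, Hopkins and Smith [16, Theorem 1]. It says that if $h$ is a map from a finite spectrum and $1_{MU}\wedge h$ is null-homotopic, then some smash power of $h$ is null-homotopic.

Let $h:S^d\to\mathbb{RP}^d$ be the double covering. The reduced integral homology of $\mathbb{RP}^d$ lies in odd degrees, while $MU_*$ is free abelian and lies in even degrees. The Atiyah–Hirzebruch spectral sequence gives $\widetilde{MU}_d(\mathbb{RP}^d)=0$. Since the source of $h$ is a sphere, $1_{MU}\wedge h$ is null-homotopic. Joins are, up to homotopy, suspended smash products. Hence, for suitable $m$ and $l$, the join
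$$\mathrm{id}*h*\dots*h:\ S^{l-1}*(S^d)^{*m}\longrightarrow S^{l-1}*(\mathbb{RP}^d)^{*m} \tag{9}$$
is null-homotopic.

*The variations.* Take $\mathbf T=\{0,\dots,m+1\}$. Up to time $m$ the state is $(x,y,s)$, where $x\in\mathbb R^l$, $y=(y_1,\dots,y_m)$ consists of symmetric matrices of order $d+1$, and $s=(s_1,\dots,s_m)$ consists of vectors in $\mathbb R^{d+1}$. The reference state is $0$, and the reference flow is the identity.

At step $j\le m$, a control $w_j\in\mathbb R^{d+1}$ with $|w_j|\le1$ adds $w_jw_j^\top$ to $y_j$ and $|w_j|^2w_j$ to $s_j$. This is a compatible quadratic variation, with $B_j(w_j)=w_jw_j^\top$ in the $y_j$-component and $\rho_j=0$.

*The last flow map.* For a unit vector $v=(x,w_1,\dots,w_m)$ and $\kappa\in[2,3]$, define a linear functional on the state space by
$$G_\kappa(v)(x',y',s')=x\cdot x'+\sum_j\big(\kappa\,w_j^\top y_j'w_j-|w_j|^2\operatorname{tr}y'_j\big).$$
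Let $\Lambda$ be the set of these functionals, with $\kappa=2$ if $d'=d$, and with $\kappa\in[2,3]$ if $d'=d+1$.

The map $G_2$ is even in each $w_j$, so it factors through (9). Therefore there is a continuous map $\hat G$ into $\Lambda$, defined for all $v$, with $\hat G(v)=G_2(v/|v|)$ when $|v|\ge1$.

Given a state $(x,y,s)$, solve $|w_j|^2w_j=s_j$ and put $v=(x,w)$. Define
$$G(x,y,s)=\begin{cases}\hat G(v/|y|)&\text{if }y\ne0,\\ G_2(v/|v|)&\text{if }y=0,\ v\ne0,\\ \Lambda&\text{at the origin}.\end{cases}$$
The continuous maps $\hat G(v/(|y|+1/i))$ converge to $G$ locally uniformly away from the origin. So $G$ is CCA. Let $X_{m+1}=\mathbb R$ and
$$f_{m+1,m}(x,y,s)=G(x,y,s)\cdot(x,y,s).$$
This map is single-valued and continuous, and $\Lambda$ is a GDQ of it.

*Separation and multipliers.* Let $R$ be the composite of all the steps, and let $S=C=\{((x,0,0),r):x\in\mathbb R^l,\ r\le0\}$. Proposition 3.2 gives (A1), and (A2) is clear.

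A state reached at time $m$ from $(x,0,0)$ has $|y|\le|v|$ in the Frobenius norm. If $v\ne0$, the final state is therefore
$$|x|^2/|v|+\sum_j|w_j|^4/|v|^2>0.$$
This proves (A3).

By (3), the multipliers have $p(m+1)=-1$ and $p(t)=-G_\kappa(0,w)$ for $t\le m$, where $w$ is any unit vector. Their second variations are
$$A_j(w')=|w_j|^2|w'|^2-\kappa(w_j\cdot w')^2.$$
This form has index $d$ whenever $w_j\ne0$. Finally, $Z_{\{j\}}$ is homeomorphic to $\mathbb{RP}^d$ if $d'=d$, and to $\mathbb{RP}^d\times[2,3]$ if $d'=d+1$. ■

## VII. Classical intervals and the Goh condition

Call $I=[\alpha,\beta]\subseteq\mathbf T$ ***classical*** if the system on $I$ has the form
$$\dot x=f_0(x)+f_u(x),\qquad f_u=\sum_{i=1}^ku_if_i,\qquad u\in U.$$
Here $x$ ranges over an open subset of $\mathbb R^n$, the vector fields are locally of class $C^{1,1}$, $U$ is compact and convex, and all measurable controls are allowed. On $I$, the reference flow comes from a control $u_*$, and $g$ is its ordinary differential. All these data may vary from one interval to another.

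On each classical interval, fix measurable families of subspaces $T(t)\subseteq\mathbb R^k$, vectors $h(t)\in\mathbb R^k$ and numbers $r(t)>0$ such that
$$u_*(t)+w+|w|^2h(t)\in U\quad\text{for }w\in T(t),\ |w|\le r(t). \tag{10}$$
For a cube, take $h=0$ and let $T(t)$ be spanned by the unsaturated coordinate directions. For the unit ball, take $T(t)=u_*(t)^\perp$ and $h(t)=-u_*(t)$ when $|u_*(t)|=1$, and $T(t)=\mathbb R^k$ and $h(t)=0$ otherwise.

*Theorem 7.1:* Let $[a,b]$ be divided into finitely many intervals with endpoints in $\mathbf T$. Suppose that each is either classical, or carries a family of infinitesimal variations compatible with its reachability relation. Let $R$ contain the composite of the reachability relations, and assume (A2) and (A3). Then there is a multiplier such that, for almost every $t$ in every classical interval:

1. $u_*(t)$ maximizes $u\mapsto p(t)f_u(\xi(t))$ over $U$;
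2. if $p(t)f_{h(t)}(\xi(t))=0$, then $p(t)[f_v,f_{v'}](\xi(t))=0$ for all $v,v'\in T(t)$.

*Proof:* We first construct variations on a classical interval $I$. Let $F(t,x)=f_0(x)+f_{u_*(t)}(x)$, and let $\Phi(t)$ be the differential of the reference flow from $t$ to $\beta$. Vector fields and their derivatives are evaluated at $\xi(t)$. For a bounded measurable $w$, let $\eta_w$ solve
$$\dot\eta=DF\,\eta+f_w,\qquad\eta(\alpha)=0.$$

Put $I_N=\{t\in I:r(t)\ge1/N,\ |h(t)|\le N\}$. Let $W$ be the space of bounded measurable $w$ that satisfy $w(t)\in T(t)$, vanish outside some $I_N$, and have $\eta_w(\beta)=0$. Define
$$B(w)=\int_I\Phi\,\big(Df_w\,\eta_w+|w|^2f_h\big)\,dt,\qquad \rho(w)=K\int_I|\eta_w|^2dt.$$
Here $K$ is $\sup|\Phi|$ times a Lipschitz constant of $DF(t,\cdot)$ near the trajectory.

Let $\mathcal E(x,u)$ be the endpoint map of $I$, with both endpoints measured from $\xi$. On a finite-dimensional subspace of $W$, the control $u_w=u_*+w+|w|^2h$ is admissible for small $w$. Its trajectory from $\xi(\alpha)$ is $\xi+\eta$, where $\eta=\eta_w+O(\|w\|^2)$ and
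$$\dot\eta=DF\,\eta+f_w+Df_w\,\eta_w+|w|^2f_h+\big[F(t,\xi+\eta)-F(t,\xi)-DF\,\eta\big]+O(\|w\|^3).$$
Variation of constants gives
$$|\mathcal E(0,u_w)-B(w)|\le\rho(w)+O(\|w\|^3). \tag{11}$$

To each measurable $v:I\to U$, attach the infinitesimal variation on $I$ with parameter set $[0,1]$ and the single linear map
$$(q,x)\mapsto\Phi(\alpha)x+q\int_I\Phi f_{v-u_*}\,dt.$$
Given finitely many $v_i$, consider $\mathcal E\big(x,u_w+\sum q_i(v_i-u_w)\big)$ for small $x$, $w$ and $q_i\ge0$. These controls are admissible, and $\mathcal E$ is of class $C^1$ near $(0,u_*)$ in $\mathbb R^n\times L^\infty$.

The integral mean value formula writes this endpoint as $L(x,q)+y$, where $y=\mathcal E(0,u_w)$. The linear map $L$ depends continuously on $(x,q,w)$, and at the origin it is the one prescribed by our infinitesimal variations. Together with (11), this proves compatibility on $I$.

Proposition 3.2 and Theorem 5.1 now give one multiplier for which, on every classical interval, (4) holds and the form
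$$A(w)=\int_I\Big(p\,Df_w\,\eta_w+|w|^2pf_h-K|p(\beta)||\eta_w|^2\Big)dt \tag{12}$$
has finite index on $W$. Inequality (4), applied to all $v$, gives assertion 1.

For assertion 2, fix $N$. Let $P(t)$ be the orthogonal projection onto $T(t)$ on the set $I_N\cap\{pf_h=0\}$, and zero elsewhere. Let $\tau<\beta$ be a point of this set that is a Lebesgue point of $P$. Suppose that $v,v'\in T(\tau)$ and
$$\varkappa=p(\tau)[f_v,f_{v'}]=p(\tau)\big(Df_{v'}f_v-Df_vf_{v'}\big)\ne0.$$
Interchanging $v$ and $v'$ if necessary, we may assume $\varkappa>0$. For $c\in\mathbb R^m$, put
$$\omega(s)=\sum_{i=1}^mc_i\,(v\cos2\pi is+v'\sin2\pi is),\qquad\Omega(s)=\int_0^s\omega.$$
Let $w(t)=P(t)\,\omega((t-\tau)/\delta)$ on $[\tau,\tau+\delta]$, and $w=0$ elsewhere.

As $\delta\to0$, we have $w(\tau+\delta s)\to\omega(s)$ in $L^1[0,1]$, and $\eta_w(\tau+\delta s)/\delta\to f_{\Omega(s)}(\xi(\tau))$ uniformly. The second term of the integrand in (12) vanishes, and the third contributes $O(\delta^3)$ on $[\tau,\tau+\delta]$. So the integral over that interval, divided by $\delta^2$, tends to
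$$\int_0^1p(\tau)Df_{\omega(s)}f_{\Omega(s)}\,ds=\varkappa\sum_{i=1}^m\frac{c_i^2}{4\pi i}.$$
For small $\delta$ it is therefore positive definite in $c$.

The condition $\eta_w(\tau+\delta)=0$ imposes at most $n$ linear constraints on $c$. Under it, $w\in W$ and the integrand vanishes outside $[\tau,\tau+\delta]$. Hence $\operatorname{ind}A\ge m-n$ for every $m$, a contradiction. Since $\bigcup I_N=I$, assertion 2 follows. ■

If the vector fields are of class $C^2$, we may add $\frac12\int_I\Phi\,D^2F(\eta_w,\eta_w)\,dt$ to $B$ and take $\rho=0$. The error in (11) is then $o(\|w\|^2)$. In this case Theorem 5.1 bounds the index of the usual second variation with fixed endpoints, on all the classical intervals at once.

*Corollary 7.2:* In Theorem 7.1, consider a classical interval on which $U$ is the unit ball. For almost every $t$ at which all the switching functions $p(t)f_i(\xi(t))$, $1\le i\le k$, vanish, we have
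$$p(t)[f_v,f_{v'}](\xi(t))=0\quad\text{for all }v,v'\perp u_*(t).$$
The restriction on $v,v'$ is unnecessary where $|u_*(t)|<1$. It is also unnecessary if $f_0$ commutes with $f_1,\dots,f_k$, in particular if there is no drift.

*Proof:* Only the last assertion needs an argument. The derivative of $pf_i$ is $p[f_0+f_{u_*},f_i]$, and it vanishes almost everywhere on $\{pf_i=0\}$. Thus $p[f_{u_*},f_i]=0$ almost everywhere on the set in question, which accounts for the remaining brackets. ■

Sussmann asked in [1, Section VIII] how the Goh condition for balls, with its hypothesis on all global multipliers, could be split among separate intervals. Corollary 7.2 replaces that hypothesis by a pointwise condition on one multiplier.

The following examples show that its restrictions are needed. In each, a system on $[0,1]$ starts at $0$, has reference trajectory $0$, and is followed by a $C^1$ map whose differential at $0$ is the identity. The target is the half-space where the last coordinate is nonpositive.

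*Example 7.3 (the normal direction).* Let $U$ be the unit disc, $u_*=(-1,0)$, and
$$\dot x_1=1+u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=(1+u_1)x_2.$$
Since $u_2^2\le2(1+u_1)$, we have $|x_2(t)|\le\sqrt{2x_1(1)}$, and so $|x_3(1)|\le\sqrt2\,x_1(1)^{3/2}$. Let the final map add $2|x_1|^{3/2}$ to $x_3$. Then (A3) holds, and the only normalized adjoint vector satisfying (3) is $p=-dx_3$. Both switching functions vanish, yet $p[f_1,f_2]=1$. ■

*Example 7.4 (regularity).* Let $0<\kappa<1$, let $U$ be the unit ball of $\mathbb R^3$, $u_*=(0,0,1)$, and
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=1-u_3,\qquad\dot x_4=x_1u_2+|x_1|^{1+\kappa}.$$
Put $s=x_3(1)$ and $H=\int_0^1|x_1|^{1+\kappa}dt$. Then $\int_0^1(u_1^2+u_2^2)\,dt\le2s$ and $|x_1|\le\sqrt{2s}$. The Cauchy–Schwarz inequality gives
$$\Big|\int_0^1x_1u_2\,dt\Big|\le H^{1/2}(2s)^{(3-\kappa)/4}\le H+\tfrac14(2s)^{(3-\kappa)/2}.$$
Hence $x_4(1)+s^{(3-\kappa)/2}>0$ unless $s=0$, and $s=0$ forces $u=u_*$. Let the final map add $|x_3|^{(3-\kappa)/2}$ to $x_4$. Then (A3) holds and $p=-dx_4$. All switching functions vanish, and the first two control directions are tangent to the ball. Nevertheless $p[f_1,f_2]=-1$. ■

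## VIII. Concluding remarks

The quadratic variations used here have no first-order effect at the end of their interval. Variations whose first-order effect crosses a singularity are not covered, since a GDQ contains no second-order information about the flow there.

Theorem 6.2 uses several intervals. We have not determined whether (8) is attained in every dimension when there is only one quadratic variation. We also do not know whether one multiplier can always satisfy (8) for all finite sets $J$ at once, which would combine the two parts of Theorem 5.1.

Finally, Example 7.4 depends on the curvature of the ball. It does not address the other question raised in [1], which concerns cubes and vector fields that are only $C^1$ or Lipschitz.
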